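\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs,hyperref}
\usepackage{algorithm,algpseudocode}
\algtext*{EndFor}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A Square-Root Law for Line-Search with Momentum on High-Dimensional Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Square-Root Law for Line-Search with Momentum}
\institute{}
\maketitle

\begin{abstract}
Line-search along a momentum direction, with the momentum factor given by a
conjugate gradient formula, has been proposed as a replacement for hand tuning in
SGD. We prove that on Gaussian least squares this replacement can cost a
polynomial factor, however cleverly the coefficients are chosen. Consider any
method that satisfies the Armijo condition along its momentum direction and keeps
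its momentum factors in $[-1,1]$. Suppose that the Hessian $H$ has stable rank at
least of order $T\log T$, and that the batch size $b$ is at least of order
$(\tr H)^2/\norm{H}_F^2$. Then, with high probability, the effective learning rate
averaged over $T$ steps is at most $\sqrt b/\norm{H}_F$, up to a factor
logarithmic in $T$, in $b$ and in the range of the loss. Tuned momentum reaches
order $b/\tr H$. On a noiseless two-eigenvalue problem with condition number
$\kappa$ and large dimension, our bound is tight up to a factor $\log\kappa$.
There, at a batch size where tuned momentum halves the loss in $O(\sqrt\kappa)$
steps, every such method with momentum factors in $[0,1]$ needs
$\Omega(\kappa^{3/4}/\log\kappa)$ steps.
\end{abstract}

\section{Introduction}
We study the training problem
\begin{equation}\label{eq:problem}
\min_{\theta\in\R^d}\ f(\theta)=\tfrac12\,\E\,(x^T\theta-y)^2,
\qquad x\sim N(0,H),\quad y=x^T\theta^*+\varepsilon,
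\end{equation}
where $\varepsilon\sim N(0,\varsigma^2)$ is independent of $x$. The case
$\varsigma=0$ is the interpolation setting. Algorithm~\ref{alg} is mini-batch SGD
with momentum. It leaves two numbers open in each iteration, the momentum factor
$\beta_t$ and the learning rate $\alpha_t$.

\begin{algorithm}
\caption{Mini-batch momentum for (\ref{eq:problem})}\label{alg}
\begin{algorithmic}[1]
\State Fix $\theta_0$ and set $p_{-1}\gets0$
\For{$t=0,1,\dots,T-1$}
\State Draw $b$ fresh samples, with average loss $\hat f_t$
\State Choose $\beta_t$ and set $p_t\gets-\nabla\hat f_t(\theta_t)+\beta_tp_{t-1}$
\State Choose $\alpha_t$ and set $\theta_{t+1}\gets\theta_t+\alpha_tp_t$
\EndFor
\end{algorithmic}
\end{algorithm}

In practice both numbers are tuned by hand. The CGQ method of Hao et
al.~\cite{cgq} computes them instead: $\alpha_t$ comes from a parabola fitted
along $p_t$, and $\beta_t$ from a clipped Polak--Ribi\`ere formula. The idea is
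appealing because, with exact gradients on a quadratic, conjugate gradient (CG) is
at least as fast as any tuned schedule. It raises a basic question. Under
mini-batch noise, can some line-search, combined with some rule for the momentum,
keep up with hand tuning?

We show that in general it cannot when the momentum factor is capped at one, as it
is in CGQ. A tuned method turns a larger batch into a proportionally larger
effective learning rate $\alpha/(1-\beta)$. A line-search along $p_t$ gains only
the square root of the batch size. Estimation error in the search is not the
cause, since the bound also holds for an exact search on the true loss.

The contributions are the following.
\begin{itemize}
\item We bound the effective learning rate of every Armijo line-search along
$p_t$, for every rule that chooses $\beta_t\in[-1,1]$ (Theorem~\ref{thm:main}).
The bound is non-asymptotic and allows any initialization and label noise. It
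needs a spectrum with many comparable eigenvalues and a batch larger than an
effective rank. A weaker bound holds for arbitrary real $\beta_t$.
\item We deduce that, as long as the loss does not blow up, the flat directions
of the loss stay untrained for a correspondingly long time
(Corollary~\ref{cor}).
\item On a noiseless two-eigenvalue problem of large dimension, we determine up
to a logarithm how fast the best method with $\beta_t\in[0,1]$ can halve the loss
(Theorem~\ref{thm:example}). This separates the whole class, CGQ included, from
hand tuning by a factor $\kappa^{1/4}/\log\kappa$.
\end{itemize}

\section{Related Work}
Vaswani et al.~\cite{painless} proved convergence rates for SGD with Armijo
line-search under interpolation. PAL~\cite{pal} and CGQ~\cite{cgq} combine
parabolic searches with momentum directions. The convergence theorem
of~\cite{cgq} concerns the method without momentum. Lapucci and
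Pucci~\cite{lapucci} and Zhang et al.~\cite{zhang} give convergence guarantees for
line-search methods with momentum. These works establish convergence, and do not
settle the comparison with tuned momentum.

Tuned momentum~\cite{polyak} is well understood on interpolating quadratics. It
accelerates at large batch sizes~\cite{lee,bollapragada}. Garg and
Derezi\'nski~\cite{garg} show that its speed-up is linear in the batch size until
it saturates at an accelerated rate. For the noiseless model (\ref{eq:problem}),
Morwani et al.~\cite{morwani} show that constant coefficients cannot give a
spectral gap better than order
$\min\{b\lambda_{\min}/\tr H,\ \kappa^{-1/2}\}$. Adaptive coefficients are outside
the scope of that bound.

The closest negative results concern particular greedy rules. Wu et al.~\cite{wu}
identified the \emph{short-horizon bias}: on a noisy quadratic, the one-step
optimal learning rate and momentum can be far worse than the optimal schedule.
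Collins-Woodfin et al.~\cite{highline} show, in a high-dimensional limit and
without momentum, that exact line-search can be much slower than a fixed learning
rate. Vaswani et al.~\cite{vaswani22} show that same-batch line-search is biased
without interpolation. Our bound covers all sufficient-decrease rules and all
capped momentum rules at once, including rules that plan ahead, and it identifies
the dependence on the batch size. We know of no earlier bound of this kind.

The proofs use two existing ideas: conservation of the Wronskian by two-term
recurrences, and the small-ball method of Mendelson~\cite{mendelson}.

\section{The Square-Root Law}
\subsection{Overview}
\subsubsection{Admissible methods.}
Fix $\delta\in(0,\frac12]$. An instance of Algorithm~\ref{alg} is
\emph{admissible} if every step satisfies the Armijo condition
\begin{equation}\label{eq:armijo}
\tilde f_t(\theta_t+\alpha_tp_t)\le\tilde f_t(\theta_t)
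-\delta\,\bigl|\alpha_t\nabla\tilde f_t(\theta_t)^Tp_t\bigr| .
\end{equation}
The search loss $\tilde f_t$ is the batch loss $\hat f_t$, the loss of an
independent batch of size $b$, or $f$ itself. Subject to (\ref{eq:armijo}), the
pair $(\alpha_t,\beta_t)$ may depend in any way on the samples drawn up to and
including step $t$, and on $H$ and $\theta^*$. Zero and negative steps are
allowed.

This class contains exact, backtracking and Wolfe searches along $p_t$. It also
contains CGQ. On a quadratic the fitted parabola is exact, so the CGQ step lies
between $0$ and the minimizer of $\hat f_t$ along $p_t$, and (\ref{eq:armijo})
holds with $\delta=\frac12$. Its momentum factor lies in $[0,\beta_{\max}]$, with
$\beta_{\max}=0.8$ recommended in~\cite{cgq}.

\subsubsection{Effective learning rate.}
The total weight of the gradients stored in $p_t$ is
\[
m_t=1+|\beta_t|\,m_{t-1},\qquad m_{-1}=0 .
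\]
We call $m_t|\alpha_t|$ the \emph{effective learning rate}. For constant
$\alpha>0$ and $\beta\in[0,1)$ it tends to $\alpha/(1-\beta)$. To allow arbitrary
momentum factors we put
\[
\Gamma_n=\sum_{t<n}\bigl(1+(|\beta_t|-1)_+\,m_{t-1}\bigr),
\]
which equals $n$ when all $|\beta_t|\le1$. We also write
\[
E_t=2f(\theta_t),\qquad W_t=p_t^THp_t,\qquad M_n=\max_{s,t<n}E_s/E_t .
\]
Statements that involve $M_n$ are void if some $E_t$ with $t<n$ is zero.

\subsubsection{Assumptions.}
Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $H$. Fix a horizon
$T\ge2$, a failure probability $\eta\le\frac12$ and an index $j$, and set
\[
K=\log\frac T\eta,\qquad F^2=\sum_{i\ge j}\lambda_i^2,\qquad
\tau=\frac F{\sqrt b},\qquad
\Lambda_n=\log\frac{2\Gamma_nM_n\lambda_j}{\tau}.
\]
Taking $j=1$ gives $F=\norm H_F$, and a larger $j$ discards outlying eigenvalues.
Throughout, $c$ and $C$ are positive constants that depend only on $\delta$. For a
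sufficiently large $C_0=C_0(\delta)$ we assume
\begin{equation}\label{eq:assume}
\text{(a)}\ \ F^2\ge C_0\,\lambda_j^2\,TK,\qquad\qquad
\text{(b)}\ \ b\ge C_0\,\frac{(\tr H+K\lambda_1)^2}{F^2}.
\end{equation}
Since $F^2\le\lambda_j\tr H$, these imply $\tau\le\lambda_j$ and $b\ge C_0^2TK$.
Condition (b) holds in the regime of interest, where $b/\tr H$ is large compared
with $\sqrt b/F$.

For each admissible method, the two lemmas and the theorem below hold on one
event of probability at least $1-\eta$. All proofs are in the appendix.

\subsection{Noise in the Momentum Direction}
The direction $p_t$ stores past gradient noise, which makes its curvature $W_t$
large. A method could try to cancel this noise by moving so that new gradients
oppose it. The first lemma says that such cancellation gains at most a logarithmic
factor. It does not use the line-search.

\begin{lemma}\label{lem:noise}
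Under (\ref{eq:assume}), $W_t\ge c\tau^2E_t$ for all $t<T$, and for all
$1\le n\le T$,
\[
\sum_{t<n}m_t\frac{E_t}{W_t}\le\frac{C\,\Gamma_n\Lambda_n}{\tau^2}.
\]
\end{lemma}

The reason is a conservation law. In each eigendirection, the noise in the iterate
and the noise in the momentum span a parallelogram. No choice of $\alpha_t$
changes its area, and every new batch adds to it. The momentum noise can therefore
be kept small only by spreading out the iterate.

\subsection{The Cost of a Step}
The second lemma says that an Armijo step must be paid for by a decrease of the
true loss, up to the bias that comes from reusing the batch. Put
$\sigma^2=(\tr H+K\lambda_1)/b$ if $\tilde f_t=\hat f_t$, and $\sigma=0$ for the
other two search losses.

\begin{lemma}\label{lem:step}
Under (\ref{eq:assume}), every step $t<T$ with $E_t>0$ satisfies
\[
\alpha_t^2\,\frac{W_t}{E_t}\le
C\Bigl(1-\frac{E_{t+1}}{E_t}\Bigr)+C\sigma^4\frac{E_t}{W_t}+C\frac Kb .
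\]
In particular, if $\sigma=0$ then $f(\theta_t)\le2f(\theta_0)$ for all $t\le T$.
\end{lemma}

\subsection{Convergence Analysis}
\begin{theorem}\label{thm:main}
Assume (\ref{eq:assume}). For every admissible method, with probability at least
$1-\eta$, for all $1\le n\le T$,
\[
\sum_{t<n}m_t|\alpha_t|\le C\,\frac{\Gamma_n\Lambda_n}{\tau}.
\]
In particular, if $|\beta_t|\le1$ for all $t$, then
\[
\frac1n\sum_{t<n}m_t|\alpha_t|\ \le\
C\,\frac{\sqrt b}{F}\,\log\frac{2nM_n\lambda_j\sqrt b}{F}.
\]
\end{theorem}

An eigendirection with eigenvalue $\mu$ is trained only once the effective
learning rates add up to about $1/\mu$. This turns the theorem into a lower bound
on running time.

\begin{corollary}\label{cor}
Assume (\ref{eq:assume}), and consider an admissible method with $|\beta_t|\le1$.
Let $q$ be a unit eigenvector of $H$ with eigenvalue $\mu$, and let
$f_q=\frac12\mu\,(q^T(\theta_0-\theta^*))^2>0$ be the initial loss along $q$.
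Suppose that $1\le M\le cb/K$ and
\[
T\le\frac{c\,\tau}{\mu\log(2TM\lambda_j/\tau)} .
\]
Then, with probability at least $1-2\eta$, the following holds for every
$n\le T$. If $f(\theta_t)\le Mf_q$ for all $t<n$, then
\[
\frac34\le\frac{q^T(\theta_t-\theta^*)}{q^T(\theta_0-\theta^*)}\le\frac54
\qquad\text{for all }t\le n .
\]
\end{corollary}

The condition on the loss only excludes runs that blow up. By
Lemma~\ref{lem:step}, it holds with $M=2f(\theta_0)/f_q$ when the search uses an
independent batch or the true loss. For same-batch searches it is a hypothesis,
which we remove on the problem of the next section.

\section{Comparison with Hand Tuning}
The \emph{halving time} of a run is the first $n$ for which some convex
combination of $\theta_0,\dots,\theta_n$ has loss at most $f(\theta_0)/2$.
Averaging of iterates is thus allowed for free.

The rate of tuned momentum is known in various forms~\cite{lee,garg}. We include a
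short version so that the comparison is self-contained.

\begin{proposition}\label{prop}
Let $\varsigma=0$, $\beta_t=1$ and $\alpha_t=(\lambda_1+4T\tr H/b)^{-1}$. Then
\[
\E\,f\Bigl(\frac1T\sum_{t<T}\theta_t\Bigr)\le
11\,f(\theta_0)\Bigl(\frac{\lambda_1}{\lambda_dT^2}
+\frac{6\tr H}{b\lambda_dT}\Bigr).
\]
\end{proposition}

Once $T\ge b\lambda_1/\tr H$, the average effective learning rate of this method
is of order $b/\tr H$.

Now take $\varsigma=0$ and $H=\operatorname{diag}(LI_k,\mu)$ with $\kappa=L/\mu$,
and let $\theta_0-\theta^*$ be a nonzero vector along the last coordinate. With
exact gradients, a single line-search solves this problem.

\begin{theorem}\label{thm:example}
Let $\kappa\ge C$, let $k\ge k_0(\kappa,\delta)$ be sufficiently large, and let
$Ck\le b\le\kappa k$. Each of the following holds with probability at least $0.9$.
\begin{enumerate}
\item[(i)] Any given admissible method with $\beta_t\in[0,1]$, using any of the
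three search losses, has halving time at least $c\,\kappa\sqrt{k/b}\,/\log\kappa$.
\item[(ii)] A method with exact line-search on $f$ and $\beta_t\in\{0,1\}$ has
halving time at most $C\kappa\sqrt{k/b}$.
\item[(iii)] The tuned method of Proposition~\ref{prop} has halving time at most
$C(\sqrt\kappa+\kappa k/b)$.
\end{enumerate}
\end{theorem}

Table~\ref{tab} lists three cases. In this range of $b$, a line-search method can
halve the loss in $O(\sqrt\kappa)$ steps only if its batches are larger than those
of the tuned method by a factor of order $\sqrt\kappa/\log^2\kappa$.

\begin{table}[t]
\centering
\begin{tabular}{l|c|c|c}
\toprule
Batch size & \ Tuned\ & \ Every line-search method\ & \ Best line-search method\ \\
\midrule
$b\asymp k$ & $O(\kappa)$ & $\Omega(\kappa/\log\kappa)$ & $O(\kappa)$\\
$b\asymp k\sqrt\kappa$ & $O(\sqrt\kappa)$ & $\Omega(\kappa^{3/4}/\log\kappa)$ & $O(\kappa^{3/4})$\\
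$b\asymp k\kappa$ & $O(\sqrt\kappa)$ & $\Omega(\sqrt\kappa/\log\kappa)$ & $O(\sqrt\kappa)$\\
\bottomrule
\end{tabular}
\medskip
\caption{Halving times from Theorem~\ref{thm:example}. Line-search methods are
admissible and have $\beta_t\in[0,1]$.}\label{tab}
\end{table}

\section{Conclusion}
On Gaussian least squares satisfying (\ref{eq:assume}), a sufficient-decrease test
along the momentum direction limits the effective learning rate to order $\sqrt b$,
up to a logarithm, for every momentum rule capped at one. The exponent is sharp,
and a better parabola fit or a better capped CG formula cannot improve it.

The result has limits. Condition (\ref{eq:assume}) needs many comparable
eigenvalues, so we claim no separation for rapidly decaying spectra. For uncapped
formulas such as Fletcher--Reeves, $\Gamma_n$ can be much larger than $n$, and we
claim none there either. Methods that do not enforce (\ref{eq:armijo}) along $p_t$
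at every step are not covered. These include the sCGQ variant of~\cite{cgq},
searches along the gradient alone~\cite{zhang}, and distance-based
steps~\cite{zeng}. Such changes are the natural places to look for a tuning-free
method that scales linearly with the batch size.

\appendix
\section{Preliminaries}\label{app:pre}
We work in an eigenbasis of $H$. Write $e_t=\theta_t-\theta^*$, $g_t=He_t$,
$\hat g_t=\nabla\hat f_t(\theta_t)$ and $w_t=-p_t$, so that
\[
w_t=\beta_tw_{t-1}+\hat g_t,\qquad e_{t+1}=e_t-\alpha_tw_t,\qquad
E_t=e_t^THe_t+\varsigma^2 .
\]
Whenever a term must be small, $C_0$ is chosen after the other constants.

\subsubsection{Decomposing a batch.}
Define $A:\R^d\to\R^{d+1}$ by $Av=(H^{1/2}v,0)$. Let
$\hat e=(H^{1/2}e_t,-\varsigma)/\sqrt{E_t}$, or any unit vector if $E_t=0$. The
batch at step $t$ is a $b\times(d+1)$ standard Gaussian matrix $Z$, and
\[
\hat f_t(\theta_t-v)=\norm{Z(\sqrt{E_t}\,\hat e-Av)}^2/(2b).
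\]
Put $Y=Z\hat e$, and project $Z(I-\hat e\hat e^T)$ onto $Y$ and its orthogonal
complement:
\[
Z=Y\hat e^T+\frac Y{\norm Y}\,\zeta^T+Z' .
\]
Given the past and $Y$, we have $\zeta\sim N(0,I-\hat e\hat e^T)$, and $Z'$ is an
independent standard Gaussian map from $\hat e^\perp$ to $Y^\perp$. Therefore
\begin{equation}\label{eq:grad1}
\hat g_t=\frac{\norm Y^2}b\,g_t+\frac{\sqrt{E_t}\norm Y}b\,A^T\zeta .
\end{equation}
Take an auxiliary $\omega\sim N(0,1)$, and let $z_t$ be the first $d$ coordinates
of $\zeta+\omega\hat e$. Then
\begin{equation}\label{eq:grad2}
\hat g_t=a_tHe_t+\frac{s_t}{\sqrt b}H^{1/2}z_t,\qquad
a_t=\frac{\norm Y^2-\omega\norm Y}b,\quad s_t^2=\frac{E_t\norm Y^2}b .
\end{equation}
Given the past, $z_t\sim N(0,I_d)$. Hence $z_0,z_1,\dots$ are i.i.d.

\subsubsection{Typical batches.}
Let $\epsilon=C\sqrt{K/b}$, so that $\epsilon\le\delta/4$. Standard tail bounds for
Gaussian vectors, quadratic forms and singular values~\cite{vershynin}, applied
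conditionally at each step, show that with probability at least $1-\eta/2$ the
following hold for all $t<T$.
\begin{enumerate}
\item[(G1)] $|\norm Y^2/b-1|\le\epsilon$ and $|\omega|\le C\sqrt K$. Hence
$a_t\in[0,2]$ and $s_t^2\in[E_t/2,\,2E_t]$.
\item[(G2)] $\norm{Z'v}^2\ge(1-\epsilon)b\norm v^2$ for all $v$ in the projection
of $\operatorname{span}(Aw_{t-1},A\hat g_t)$ onto $\hat e^\perp$. This subspace
has dimension at most two and does not depend on $Z'$.
\item[(G3)] $|\zeta^Tv|\le C\sqrt K\norm v$ for all
$v\in\operatorname{span}(Aw_{t-1},Ag_t)$.
\item[(G4)] $\norm{A^T\zeta}^2\le C(\tr H+K\lambda_1)$.
\end{enumerate}
If the search uses an independent batch, we decompose it in the same way and
include (G1)--(G3) for it, with $\hat g_t$ in place of $g_t$ in (G3).

\subsubsection{Sums weighted by $m_t$.}
Let $\Delta_t=1+(|\beta_t|-1)_+m_{t-1}$. Then $m_t-m_{t-1}\le\Delta_t$, and so
$m_t\le\Gamma_n$ for $t<n$. Summation by parts gives, for any numbers
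$x_t\in[0,R]$ and any range of consecutive indices $t<n$,
\begin{equation}\label{eq:abel}
\sum_tm_t(x_t-x_{t+1})\le\Gamma_nR .
\end{equation}
If $|\beta_t|\le1$, then
$m_t(1-|\beta_t|)\le(1+m_{t-1})(1-|\beta_t|)\le2+m_{t-1}-m_t$. If $|\beta_t|>1$,
then $0=\Delta_t+m_{t-1}-m_t$. Adding over $t$,
\begin{equation}\label{eq:reset}
\sum_{t<n}m_t(1-|\beta_t|)_+\le2\Gamma_n .
\end{equation}

\section{Proof of Lemma 1}
Give each index $i\ge j$ the weight $\pi_i=\lambda_i^2/F^2$. The weights sum to
one, and $\lambda_i^2/b=\pi_i\tau^2$.

\subsubsection{Step 1: a bound that is uniform in the coefficients.}
For now, treat $\vartheta=(\alpha_t,\beta_t,a_t,s_t)_{t<T}\in\R^{4T}$ as a free
parameter, and define $e_t,w_t$ through (\ref{eq:grad2}). Let
$\iota_0,\dots,\iota_{T-1}$ be the standard basis of $\R^T$. For $\lambda>0$
define $u_t(\lambda),v_t(\lambda)\in\R^T$ by $u_0=v_{-1}=0$ and
\begin{equation}\label{eq:uv}
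v_t=\beta_tv_{t-1}+a_t\lambda u_t+s_t\iota_t,\qquad u_{t+1}=u_t-\alpha_tv_t .
\end{equation}
For fixed $\vartheta$, the coordinates $e_{t,i}$ and $w_{t,i}$ are Gaussian
functions of $(z_{s,i})_{s<T}$. Their variances are
$(\lambda_i/b)\norm{u_t(\lambda_i)}^2$ and $(\lambda_i/b)\norm{v_t(\lambda_i)}^2$.
For $t<T$ and $1\le n\le T$ define
\begin{align*}
B_t&=\Bigl\{i\ge j:\ w_{t,i}^2<\frac{\lambda_i}{100b}\norm{v_t(\lambda_i)}^2\Bigr\},\\
B_n'&=\Bigl\{i\ge j:\ \sum_{t<n}e_{t,i}^2<\frac{\lambda_i}{100bn}
\sum_{t<n}\norm{u_t(\lambda_i)}^2\Bigr\}.
\end{align*}
A Gaussian variable with any mean lies within a tenth of its standard deviation of
zero with probability at most $0.08$. So each $i$ belongs to $B_t$ with
probability at most $0.08$. The same holds for $B_n'$, by looking only at the $t$
that maximizes $\norm{u_t(\lambda_i)}$.

We make this uniform in $\vartheta$ with two known facts.
\begin{itemize}
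\item For a polynomial $P$ of degree $D$, the sets $\{\xi:P(\vartheta,\xi)<0\}$,
$\vartheta\in\R^p$, form a class of VC dimension at most
$2p\log_2(8eD)$~\cite{gj}.
\item For independent points $\xi_i$ and a class of VC dimension $\nu$, the
variable
$\sup_B|\sum_i\pi_i(\mathbf 1_B(\xi_i)-\Pr(\xi_i\in B))|$ has mean at most
$C(\nu\sum_i\pi_i^2)^{1/2}$. It exceeds its mean by $x$ with probability at most
$\exp(-2x^2/\sum_i\pi_i^2)$. The first claim follows from symmetrization and
Dudley's bound for VC classes~\cite[Ch.~8]{vershynin}, and the second from the
bounded differences inequality.
\end{itemize}
Take $\xi_i=(\sqrt{\lambda_i},e_{0,i},(z_{s,i})_{s<T})$. Each of our $2T$ sets is
defined by one polynomial of degree $O(T)$ with $4T$ parameters, so $\nu\le CTK$.
By (\ref{eq:assume}a), $\sum_i\pi_i^2\le\pi_j\le1/(C_0TK)$. The mean of each
supremum is therefore at most $0.02$. Taking $x=0.02$ and a union bound, with
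probability at least $1-\eta/2$,
\begin{equation}\label{eq:small}
\pi(B_t)\le\tfrac18\quad\text{and}\quad\pi(B_n')\le\tfrac18
\qquad\text{for all }t,\ n,\ \vartheta .
\end{equation}
The event used in the paper is the intersection of (\ref{eq:small}) with
(G1)--(G4). From now on, $\vartheta$ is the value realized by the run.

The $\iota_t$-component of $v_t$ is $s_t$, so $\norm{v_t}\ge s_t$. Summing over
$i\notin B_t$ gives
$W_t=\sum_i\lambda_iw_{t,i}^2\ge\frac78\cdot\frac{\tau^2s_t^2}{100}\ge c\tau^2E_t$.
This is the first claim.

\subsubsection{Step 2: most eigendirections have bounded responses.}
Fix $n$, and drop it from $\Gamma_n,M_n,\Lambda_n$. By scaling, assume that
$\lambda_j=1$ and $\min_{t<n}E_t=1$. Then $\tau\le1$ and
$\frac12\le s_t^2\le2M$ for $t<n$. Since
$\sum_{t<n}\sum_i\lambda_ie_{t,i}^2\le nM$,
\[
\sum_{i\notin B_n'}\pi_i\sum_{t<n}\norm{u_t(\lambda_i)}^2\le\frac{100n^2M}{\tau^2}.
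\]
By Markov's inequality and (\ref{eq:small}), there is a set $I$ with
$\pi(I)\ge\frac34$ such that
$\norm{u_t(\lambda_i)}\le U:=\sqrt{800M}\,n/\tau$ for all $i\in I$ and $t<n$. For
these $i$, induction in (\ref{eq:uv}) shows that $\norm{v_t}$ and
$\norm{\beta_tv_{t-1}}$ are at most $m_t(2U+\sqrt{2M})$. Both are therefore at
most $V:=\Gamma(2U+\sqrt{2M})$.

\subsubsection{Step 3: the area inequality.}
Fix $i\in I$ and write $\norm{u\wedge v}^2=\norm u^2\norm v^2-(u^Tv)^2$. Define
\[
J_t=\norm{u_t\wedge v_t}^2+\varepsilon_0\norm{v_t}^2,\qquad
\varepsilon_0=\frac1{64V^2},\qquad \rho_t=\frac{s_t^2}{\norm{v_t}^2}\in(0,1].
\]
We have $u_t\wedge v_{t-1}=u_{t-1}\wedge v_{t-1}$, and $\iota_t$ is orthogonal to
$u_t$ and $v_{t-1}$. Together with $|a_t\lambda_i|\le2$, this gives, for
$1\le t<n$,
\begin{align*}
\norm{u_t\wedge v_t}^2&=\beta_t^2\norm{u_{t-1}\wedge v_{t-1}}^2+s_t^2\norm{u_t}^2,\\
\norm{v_t}^2&\ge\beta_t^2\norm{v_{t-1}}^2-4V\norm{u_t}+s_t^2 .
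\end{align*}
Because $s_t^2\ge\frac12$,
\[
4\varepsilon_0V\norm{u_t}\le\frac{s_t^2\norm{u_t}^2}2+\frac{8\varepsilon_0^2V^2}{s_t^2}
\le\frac{s_t^2}2\bigl(\norm{u_t}^2+\varepsilon_0\bigr).
\]
Also $J_t\le(\norm{u_t}^2+\varepsilon_0)\norm{v_t}^2$. Hence
\begin{equation}\label{eq:area}
J_t\ge\beta_t^2J_{t-1}+\frac{s_t^2}2\bigl(\norm{u_t}^2+\varepsilon_0\bigr)
\ge\beta_t^2J_{t-1}+\frac{\rho_t}2J_t .
\end{equation}
Since $\varepsilon_0/2\le J_t\le(U^2+1)V^2$, the numbers $\log J_t$ lie in an
interval of some length $R$ with $1\le R\le C\Lambda$. We claim that
\begin{equation}\label{eq:logJ}
\frac{\rho_t}2\le\log\frac{J_t}{J_{t-1}}+(2R+4)(1-|\beta_t|)_+ .
\end{equation}
If $|\beta_t|\ge\frac12$, this follows from (\ref{eq:area}), the inequality
$1-x\le-\log x$, and $-2\log|\beta_t|\le4(1-|\beta_t|)_+$. If
$|\beta_t|<\frac12$, the right side is at least $-R+(R+2)$, so it holds again.
Multiply (\ref{eq:logJ}) by $m_t$ and sum. Using (\ref{eq:abel}) with
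$x_t=\max_{s<n}\log J_s-\log J_{t-1}$, then (\ref{eq:reset}), and $m_0\rho_0=1$,
\begin{equation}\label{eq:mode}
\sum_{t<n}m_t\,\rho_t(\lambda_i)\le C\Gamma\Lambda\qquad\text{for all }i\in I .
\end{equation}

\subsubsection{Step 4: summing over eigendirections.}
Let $\bar\rho_t=\sum_{i\in I}\pi_i\rho_t(\lambda_i)$. The indices $i\in I$ with
$\rho_t(\lambda_i)>2\bar\rho_t$ have weight at most $\frac12$. Remove them and
$B_t$ from $I$. Weight at least $\frac18$ remains, and each remaining index
satisfies
\[
\lambda_iw_{t,i}^2\ge\frac{\pi_i\tau^2}{100}\norm{v_t(\lambda_i)}^2
\ge\frac{\pi_i\tau^2s_t^2}{200\,\bar\rho_t}.
\]
Thus $E_t/W_t\le3200\,\bar\rho_t/\tau^2$. Averaging (\ref{eq:mode}) over $I$
finishes the proof. \qed

\section{Proof of Lemma 2}
We drop the index $t$ and first treat the search on $\hat f_t$. Write
$Aw=h\hat e+v$ with $v\perp\hat e$. Then $g^Tw=\sqrt E\,h$ and
$W=h^2+\norm v^2$. Put
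\[
r=\frac{\zeta^TAw}{\norm Y},\qquad\widetilde W=(h+r)^2+\norm v^2 .
\]
Then $ZAw=(h+r)Y+Z'v$, and the two terms are orthogonal. So the function
$\alpha\mapsto\hat f_t(\theta_t-\alpha w)$ has slope
$-(\norm Y^2/b)\sqrt E\,(h+r)$ at zero. By (G1) and (G2), its second derivative is
at least $(1-\epsilon)\widetilde W$.

For a convex parabola with slope $-s$ at zero and second derivative $s'$,
condition (\ref{eq:armijo}) implies $\alpha s\ge0$ and
$\alpha^2s'\le2(1-\delta)\alpha s$. Since $\epsilon\le\delta/4$, we have
$2(1-\delta)\frac{1+\epsilon}{1-\epsilon}\le2-\delta$. Therefore
\begin{equation}\label{eq:star}
\alpha^2\widetilde W\le(2-\delta)\,\alpha\bigl(g^Tw+\sqrt E\,r\bigr).
\end{equation}

Next we bound $r$. By (\ref{eq:grad1}),
$Aw=v_0+(\sqrt E\norm Y/b)AA^T\zeta$, where $v_0$ lies in the plane of (G3). Hence
\[
|r|\le\frac{C\sqrt K}{\norm Y}
\Bigl(\sqrt W+\frac{\sqrt E\norm Y}b\norm{AA^T\zeta}\Bigr)
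+\frac{\sqrt E}b\norm{A^T\zeta}^2 .
\]
By (G4),
$\sqrt K\norm{AA^T\zeta}\le\sqrt{K\lambda_1}\norm{A^T\zeta}\le C(\tr H+K\lambda_1)$.
It follows that
\begin{equation}\label{eq:r}
r^2\le C\,(KW/b+\sigma^4E).
\end{equation}
For an independent search batch, the same computation gives (\ref{eq:star}), and
(G3) gives (\ref{eq:r}) with $\sigma=0$. For the search on $f$, take $r=0$.

By Lemma~\ref{lem:noise}, $r^2/W\le C(K/b+\sigma^4/\tau^2)$. This is at most
$C/C_0$ by (\ref{eq:assume}). Since $|\widetilde W^{1/2}-W^{1/2}|\le|r|$, we get
$\widetilde W\ge(1-\delta/8)W$. Now (\ref{eq:star}) yields
\begin{align*}
E_t-E_{t+1}=2\alpha g^Tw-\alpha^2W
&\ge(1+\tfrac\delta2)\alpha^2\widetilde W-\alpha^2W-2|\alpha r|\sqrt E\\
&\ge\frac\delta4\alpha^2W-2|\alpha r|\sqrt E
\ \ge\ \frac\delta8\alpha^2W-\frac{8r^2E}{\delta W}.
\end{align*}
Divide by $E$ and use (\ref{eq:r}) to obtain the stated inequality.

If $\sigma=0$, it gives $E_{t+1}\le(1+CK/b)E_t$. This also holds when $E_t=0$,
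because (\ref{eq:star}) then forces $\alpha^2\widetilde W=0$, and
$\widetilde W\ge W/2$ by (\ref{eq:r}). As $b\ge C_0^2TK$, the loss grows by at
most a factor two in $T$ steps. \qed

\section{Proof of Theorem 1}
Use $1-E_{t+1}/E_t\le\log(E_t/E_{t+1})$ for $t\le n-2$, and the bound $1$ for
$t=n-1$. By (\ref{eq:abel}) with $x_t=\log E_t-\min_{s<n}\log E_s$,
\[
\sum_{t<n}m_t\Bigl(1-\frac{E_{t+1}}{E_t}\Bigr)\le\Gamma_n(\log M_n+1).
\]
Multiply the inequality of Lemma~\ref{lem:step} by $m_t$ and sum. We have
$\sigma^4\le\tau^2$ by (\ref{eq:assume}b), and
$\sum_{t<n}m_tK/b\le\Gamma_nTK/b\le\Gamma_n$. With Lemma~\ref{lem:noise}, this
gives
\[
\sum_{t<n}m_t\,\alpha_t^2\,\frac{W_t}{E_t}\le C\,\Gamma_n\Lambda_n .
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:noise} again,
\[
\sum_{t<n}m_t|\alpha_t|\le
\Bigl(\sum_{t<n}m_t\alpha_t^2\frac{W_t}{E_t}\Bigr)^{1/2}
\Bigl(\sum_{t<n}m_t\frac{E_t}{W_t}\Bigr)^{1/2}
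\le\frac{C\,\Gamma_n\Lambda_n}\tau .
\]
\qed

\section{Proof of Corollary 1}
Add the event that $|q^Tz_t|\le C\sqrt K$ for all $t<T$, which fails with
probability at most $\eta$. Put $\psi_t=q^Te_t/q^Te_0$, so that $\psi_0=1$. We
argue by induction on $n$.

Suppose that $\psi_t\in[\frac34,\frac54]$ and $f(\theta_t)\le Mf_q$ for all $t<n$.
Then $f(\theta_t)\ge\frac9{16}f_q$, so $M_n\le16M/9$. Also
$s_t^2\le2M\mu(q^Te_0)^2$. By (\ref{eq:grad2}) and $M\le cb/K$,
\[
\frac{|q^T\hat g_t|}{|q^Te_0|}\le2\mu\psi_t+\mu\sqrt{2M/b}\,|q^Tz_t|\le4\mu .
\]
Consequently
\begin{equation}\label{eq:slow}
|q^Tw_t|\le4\mu\,m_t\,|q^Te_0|\qquad\text{for all }t<n .
\end{equation}
Theorem~\ref{thm:main} now gives
\[
|\psi_n-1|\le4\mu\sum_{t<n}m_t|\alpha_t|
\le\frac{C\mu T}\tau\log\frac{2TM\lambda_j}\tau\le\frac14 .
\]
\qed

\section{Proof of Proposition 1}
Let $N=\tr H/b$ and $\xi_t=\hat g_t-g_t$. Given the past, $\xi_t$ has mean zero
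and second moment $(E_t\tr H+\norm{g_t}^2)/b\le2NE_t$. Set $e_{-1}=e_0$ and
\[
\mathcal E_t=\alpha\norm{w_t}^2+e_t^THe_{t+1},\qquad\text{so that }\mathcal E_{-1}=E_0 .
\]
Since $\alpha\lambda_1\le1$,
\[
\mathcal E_{t-1}=\alpha\norm{w_{t-1}}^2+E_t+\alpha g_t^Tw_{t-1}
\ge\tfrac12\bigl(\alpha\norm{w_{t-1}}^2+E_t\bigr).
\]
From $w_t-w_{t-1}=\hat g_t$ and $e_{t+1}-e_{t-1}=-\alpha(w_t+w_{t-1})$ we get
$\mathcal E_t-\mathcal E_{t-1}=\alpha\,\xi_t^T(w_t+w_{t-1})$. Its conditional mean
is at most $2\alpha NE_t\le\mathcal E_{t-1}/T$. Hence
$\E\,\mathcal E_t\le\mathrm e\,E_0$ for $t<T$.

The average $\bar e$ of $e_0,\dots,e_{T-1}$ satisfies
$TH\bar e=w_{T-1}-\sum_{t<T}\xi_t$. Therefore
\[
T^2\,\E\norm{H\bar e}^2\le2\Bigl(\frac{2\mathrm eE_0}\alpha+4\mathrm eNTE_0\Bigr)
=4\mathrm eE_0(\lambda_1+6NT).
\]
Finally, $\bar e^TH\bar e\le\norm{H\bar e}^2/\lambda_d$ and $4\mathrm e<11$. \qed

\section{Proof of Theorem 2}
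Part (iii) follows from Proposition~\ref{prop} and Markov's inequality.

For the other parts, scale so that $L=1$ and $E_0=1$. Put $\gamma=k/b$, so that
$\mu\le\gamma\le1/C$. Let $q$ be the last coordinate vector, oriented so that
$q^Te_0>0$, and let $\psi_t=q^Te_t/q^Te_0$. A prime denotes the first $k$
coordinates of a vector. Define
\[
X_t=\norm{e_t'}^2,\qquad S_t=\norm{w_t'}^2,\qquad P_t=e_t'^Tw_t',\qquad
Q_t=e_{t+1}'^Tw_t'=P_t-\alpha_tS_t .
\]
Then $E_t=\psi_t^2+X_t$ and $X_{t+1}=X_t-2\alpha_tP_t+\alpha_t^2S_t$.

Below, $o(1)$ denotes a term that tends to zero in probability as $k\to\infty$
with $\kappa$ fixed, uniformly in $b$ and in the method. We only consider
$O(\kappa)$ steps, during which $E_t\le3$ and $|\beta_t|\le1$. So $e_t'$ and $w_t$
stay bounded with probability tending to one. In (\ref{eq:grad2}) we have
$a_t=1+o(1)$, $s_t^2=E_t+o(1)$ and $\norm{z_t'}^2/b=\gamma+o(1)$. Moreover
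$z_t^Tv/\sqrt b=o(1)$ for every bounded $v$ determined by the past. Thus
\begin{align}
P_t&=\beta_tQ_{t-1}+X_t+o(1),\label{eq:P}\\
S_t&=\norm{\beta_tw_{t-1}'+e_t'}^2+\gamma E_t+o(1)\notag\\
&=\beta_t^2S_{t-1}+2\beta_tQ_{t-1}+X_t+\gamma E_t+o(1).\label{eq:S}
\end{align}

\subsubsection{Part (i).}
Take $j=1$, $\eta=0.01$, $M=3$ and
$T=\lfloor c\sqrt\gamma/(\mu\log\kappa)\rfloor$. We may assume $T\ge2$, since
otherwise the claim is trivial with a smaller $c$. For large $k$ we have
$\gamma\le\tau^2\le2\gamma$, and the hypotheses of Corollary~\ref{cor} hold.

It suffices to show that $E_t\le3$ for all $t\le T$. The corollary then gives
$\psi_t\ge\frac34$ for all $t\le T$, so every convex combination of the iterates
has loss at least $\frac9{16}f(\theta_0)$.

Suppose that $E_t\le3$ for all $t<n$, where $n\le T$. By the corollary,
$\psi_t\in[\frac34,\frac54]$ for $t\le n$. For $t<n$, (\ref{eq:S}) gives
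$S_t\ge\gamma/2$. Further, (\ref{eq:slow}) gives $|g_t^Tw_t-P_t|\le5\mu T$, and
(\ref{eq:r}) gives $\sqrt{E_t}|r|\le C\gamma+o(1)$. The sum of these two bounds is
at most $\varrho\sqrt\gamma$, where $\varrho$ can be made as small as we like
through the constants in the theorem. Since $\widetilde W\ge(1-\delta/8)S_t$,
inequality (\ref{eq:star}) implies
\begin{equation}\label{eq:top}
\alpha_t^2S_t\le(2-\tfrac\delta2)\bigl(\alpha_tP_t+|\alpha_t|\varrho\sqrt\gamma\bigr).
\end{equation}

Write $x_-=\max\{-x,0\}$, and define
\[
\chi_t=\frac{(Q_{t-1})_-^2}{S_{t-1}},\qquad\chi_0=0,\qquad
\Psi_t=X_t+\frac\delta8\chi_t .
\]
We show by induction that $\Psi_t\le\frac12+o(1)$ for $t\le n$, starting from
$\Psi_0=0$. First observe that
\begin{equation}\label{eq:angle}
(P_t)_-^2/S_t\le\chi_t+o(1).
\end{equation}
Indeed, suppose that $\beta_tw_{t-1}'+e_t'$ makes an obtuse angle with $e_t'$.
Then $\beta_tw_{t-1}'$ makes an angle with $e_t'$ that is at least as large, and
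$\beta_t>0$. So (\ref{eq:angle}) follows from (\ref{eq:P}) and (\ref{eq:S}).

\emph{Case 1: $|P_t|\ge16\varrho\sqrt\gamma/\delta$.} By (\ref{eq:top}),
$\alpha_tP_t\ge0$ and $\alpha_t^2S_t\le(2-\delta/4)\alpha_tP_t$. Hence
$X_t-X_{t+1}\ge\frac\delta8\alpha_t^2S_t$. If $P_t>0$, then
$\chi_{t+1}\le\alpha_t^2S_t$. If $P_t<0$, then $Q_t\ge P_t$, and
$\chi_{t+1}\le\chi_t+o(1)$ by (\ref{eq:angle}). Either way,
$\Psi_{t+1}\le\Psi_t+o(1)$.

\emph{Case 2: $|P_t|<16\varrho\sqrt\gamma/\delta$.} By (\ref{eq:top}),
$|Q_t|\le C\varrho\sqrt\gamma$. Since $X_{t+1}-X_t=(Q_t^2-P_t^2)/S_t$,
\[
\Psi_{t+1}\le X_t+C\varrho^2\gamma/S_t .
\]
If $X_t\le\frac14$, this is at most $\frac12$ for small $\varrho$. If
$X_t>\frac14$, then (\ref{eq:P}) gives $\beta_tQ_{t-1}\le-\frac18$, and
(\ref{eq:S}) gives $\beta_t^2S_{t-1}\le S_t+1\le3S_t/\gamma$. So
$\chi_t\ge\gamma/(192S_t)$, and $\Psi_{t+1}\le\Psi_t$ for small $\varrho$.

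Thus $E_n\le\frac{25}{16}+\frac12+o(1)\le3$, which completes the induction on $n$.

\subsubsection{Part (ii).}
Use exact line-search on $f$, with $\beta_t=1$ until the first time that
$\psi_t\le\frac12$ and $\beta_t=0$ from then on. The loss is nonincreasing, and we
may assume that $E_t>\frac12$ throughout. Let
$G_t=\norm{g_t}^2=X_t+\mu\psi_t^2$. Exact search gives $g_t^Tw_{t-1}=0$. Hence
\begin{equation}\label{eq:exact}
g_t^Tw_t=G_t+o(1),\qquad E_t-E_{t+1}=\alpha_t^2W_t=G_t^2/W_t+o(1).
\end{equation}

Let $T=\lceil100\sqrt\gamma/\mu\rceil$, and suppose that $\psi_t>\frac12$ for all
$t<T$. Put $N_t=\sum_{s\le t}\psi_s$ and $\bar X=\sum_{t<T}X_t$. Then
$q^Tw_t=\sqrt\mu\,N_t+o(1)$. Using $g_t^Tw_{t-1}=0$ again,
\[
\frac{\mu T^2}4-o(1)\le\norm{w_{T-1}}^2=\sum_{t<T}(G_t+\gamma E_t)+o(1)
\le\bar X+2\gamma T+o(1).
\]
As $T\ge32\gamma/\mu$, this gives $\bar X\ge\mu T^2/8$.

The identity $X_{t+1}S_t-Q_t^2=X_tS_t-P_t^2$, together with (\ref{eq:P}) and
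(\ref{eq:S}), gives
\[
X_tS_t-P_t^2=\gamma\sum_{s\le t}X_sE_s+o(1)\le\gamma\bar X+o(1).
\]
By (\ref{eq:exact}), $P_t=X_t-\mu\psi_tN_{t-1}+o(1)$. Also
$W_t=S_t+\mu^2N_t^2+o(1)$. Since $\mu^2T^2\le8\gamma\bar X$,
\[
X_tW_t\le\gamma\bar X+X_t^2+2\mu^2T^2+o(1)\le X_t^2+18\gamma\bar X .
\]
The steps with $X_t\ge\bar X/(2T)$ account for at least half of $\bar X$. Each of
them decreases $E_t$ by at least
\[
\frac{X_t^3}{X_t^2+18\gamma\bar X}-o(1)
\ge\frac{X_t\bar X}{\bar X+72\gamma T^2}-o(1)
\ge\frac{\mu X_t}{577\gamma}-o(1).
\]
The total decrease is therefore at least $\mu^2T^2/(9232\gamma)-o(1)>1$. This is
impossible, because $E_0=1$.

So $\psi_t\le\frac12$ for a first time $t<T$. At that time $\psi_t>-\frac12$,
since $(\psi_{t-1}-\psi_t)^2\le\alpha_{t-1}^2W_{t-1}\le1$. In each later step,
\[
W_t=X_t+\gamma E_t+\mu^2\psi_t^2+o(1),\qquad
\psi_{t+1}=(1-\mu G_t/W_t)\psi_t+o(1).
\]
As $W_t\ge\mu G_t-o(1)$, we keep $|\psi_t|\le\frac12+o(1)$. While $E_t>\frac12$ we
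then have $X_t>\frac15$, and (\ref{eq:exact}) shows that $E_t$ drops by at least
$X_t^2/(X_t+2)-o(1)\ge\frac1{55}-o(1)$ per step. The loss is halved within $30$
further steps. \qed
\end{document}
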